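# A Short Convergence Proof for Modulo Quantized Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Moniqua, due to Lu and De Sa, runs decentralized SGD while transmitting only a quantized residue of each model. Its main theorem says that the residues can always be decoded and that the full-precision convergence rate is retained. We give a short, self-contained proof of this theorem, with the same algorithm and parameters and with smaller constants. The disagreement among workers is bounded by the triangle inequality for one norm on whole trajectories, and the mixing estimate needed for decoding is a single integral. The original proof uses a step size condition that its statement omits. We work under a weaker condition, show that it cannot simply be dropped, and also give a bound for steps of any size.

## 1 Introduction

In decentralized stochastic gradient descent (SGD), workers alternate between local gradient steps and averaging with their neighbors [2]. Quantizing the exchanged models saves bandwidth. It needs care, because the models do not shrink as training converges [3].

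Lu and De Sa [1] observed that nearby workers already agree on the high-order digits of their models. Their algorithm, Moniqua, therefore sends each coordinate modulo a small number. Their main result [1, Theorem 2] bounds its convergence rate for non-convex objectives, biased quantizers and non-increasing step sizes.

The proof rests on nine lemmas. Much of it concerns the disagreement among workers, which is unrolled over time, squared and summed again. The resulting bound contains the gradient norm that one set out to estimate, and this must then be absorbed. So we ask: *how much of this work does the theorem need?*

Little of it is needed, as we show here.

- We state the theorem precisely, and show by example that it requires a bound on the step size, which [1] imposes only inside a proof. (Section 3)
- We prove the theorem from three short lemmas, with smaller constants and a weaker step size condition than the original proof. (Section 4)
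- We use the same lemmas to treat steps of any size. For constant steps, this gives the inequality of [1] and its corollary with no extra condition. (Section 5)

**Intuition behind the proof.** The descent argument uses the disagreement only through one sum over time, weighted by the step sizes. That sum is the square of a norm. Delaying a trajectory by one step cannot increase this norm, because the weights are non-increasing. A one-step contraction therefore bounds the whole trajectory at once, with no recursion to solve.

**Lemma 1.** *Let $\alpha_0\ge\alpha_1\ge\dots>0$ and $0\le\rho<1$. For a sequence $A=(A_k)$ of bounded random $d\times n$ matrices, put*

$$\|A\|_\alpha=\Big(\frac1n\sum_{k=0}^{K-1}\alpha_k\,\mathbb E\|A_k\|_F^2\Big)^{1/2}.$$

*If two such sequences satisfy $Y_0=0$ and $\|Y_{k+1}\|_F\le\rho\|Y_k\|_F+\|V_k\|_F$ for all $k$, then $(1-\rho)\|Y\|_\alpha\le\|V\|_\alpha$.*

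## 2 Related Work

*Table 1: The two proofs of the Moniqua convergence theorem.*

| | Lu and De Sa [1] | This paper |
|---|---|---|
| Supporting lemmas | nine (1, 2, 5–11) | three |
| Mixing sum | split at a cut-off time | one integral |
| Mean-square disagreement | unrolled, squared, summed again | triangle inequality |
| Gradient norm in the disagreement bound | present, absorbed later | absent |

**Analyses of Decentralized SGD.** Lian et al. [2] apply the non-convex descent argument of Ghadimi and Lan [8] to the averaged model and bound the disagreement separately. Both [1] and this paper follow that plan, and our Lemma 3 is their standard descent step.

Koloskova et al. [4] treat much more general communication patterns. They square the disagreement recursion using Young's inequality and solve it with a lemma on weighted sequences. Their analysis, and its refinement by Takezawa et al. [5], give a sharper dependence on the network in the noise term than we seek here. Neither treats modulo decoding.

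We subtract the gradient at the averaged model before bounding the disagreement. This device, with the same three-term split, appears in the convex analysis of Kluger, Attia and Koren [6].

**Small-Gain Arguments.** Closing a feedback loop in a norm on sequences is the small-gain method of control theory. Nedić, Olshevsky and Shi [7] used it, with an exponentially weighted supremum norm, to prove linear convergence of gradient tracking. Lemma 1 is an elementary instance of that method for a norm weighted by the step sizes.

**Quantized Averaging.** Subtracting one's own quantized value preserves the network average, as in Frasca et al. [9]. Rabani, Sinclair and Wanka [10] bound accumulated rounding errors by a mixing sum similar to ours. Nadiradze et al. [11] analyze a different, asynchronous algorithm whose decoding succeeds with high probability. The decoding rule we study, and the idea of proving its correctness by induction, belong to [1].

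**How this proof improves on prior works.** We know of no other proof of the theorem of [1]. One could combine its decoding lemmas with the method of [4], but that would retain the cut-off time, the squared recursion and the sequence lemma. Our proof needs none of these. The tools are classical, and our contribution is the shorter argument they give.

## 3 Setting and Notation

This section recalls the algorithm, the assumptions and the statement of [1]. There are $n$ workers, who minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. We write $\Delta=f(0)-\inf f$ and assume it is finite.

**Quantizers.** For $B>0$, let $z\bmod B$ be the representative of $z+B\mathbb Z$ in $[-B/2,B/2)$, taken coordinatewise for vectors. The quantizer $\mathcal Q_\delta$ may be biased or random. We require only that

$$\|\mathcal Q_\delta(u)-u\|_\infty\le\delta\qquad\text{for all }u\in[-\tfrac12,\tfrac12)^d. \tag{1}$$

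**Moniqua.** Given radii $\theta_k>0$ and $\delta<\frac12$, let $B_k=2\theta_k/(1-2\delta)$. In iteration $k$, worker $i$ samples a gradient $\tilde g_{k,i}$ at its model $x_{k,i}$ and computes

$$\begin{aligned}
q_{k,i}&=\mathcal Q_\delta\big((x_{k,i}/B_k)\bmod 1\big) &&\text{(its message)},\\
\hat x_{k,i}&=x_{k,i}+B_kq_{k,i}-(x_{k,i}\bmod B_k) &&\text{(its own rounded model)},\\
\hat x_{k,j\to i}&=x_{k,i}+\big((B_kq_{k,j}-x_{k,i})\bmod B_k\big) &&\text{(its decoding of neighbor } j),\\
x_{k+1,i}&=x_{k,i}+\sum_{j\ne i}W_{ji}(\hat x_{k,j\to i}-\hat x_{k,i})-\alpha_k\tilde g_{k,i}.
\end{aligned}$$

The averaged model is $\bar x_k=\frac1n\sum_i x_{k,i}$.

**Assumptions.** These are the assumptions of [1], with its sampling model written out.

- **(A1)** Each $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** $W$ is symmetric and doubly stochastic, and $\rho=\max\{|\lambda_2(W)|,|\lambda_n(W)|\}<1$.
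- **(A3)** Given the past, the $\tilde g_{k,i}$ are independent, with means $\nabla f_i(x_{k,i})$ and variances at most $\sigma^2$. Also $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$.
- **(A4)** $x_{0,i}=0$ for all $i$.
- **(A5)** $\|\tilde g_{k,i}\|_\infty\le G_\infty$ for all $k$ and $i$, where $G_\infty>0$.

**The statement of Lu and De Sa.** Theorem 2 of [1] takes positive non-increasing steps with $\alpha_k/\alpha_{k+t}\le C_\alpha\eta^t$ for all $k,t\ge0$, where $0<\eta\le1$. The left side is at least $1$ for every $t$, so necessarily $\eta=1$ and $C_\alpha\ge1$. Its hypothesis and parameters are thus exactly

$$\alpha_k\le\alpha_t\le C_\alpha\alpha_k\ \ (t\le k),\qquad \theta_k=2C_\alpha G_\infty\Lambda\alpha_k,\qquad \delta=\frac1{8C_\alpha^2\Lambda+2}, \tag{2}$$

where $\Lambda=\log(16n)/(1-\rho)$. Our proof allows the logarithm to be natural or binary. Any positive non-increasing schedule of length $K$ is covered, by taking $C_\alpha=\alpha_0/\alpha_{K-1}$.

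With $S_p=\sum_{k<K}\alpha_k^p$, the conclusion is

$$\sum_{k<K}\alpha_k\mathbb E\|\nabla f(\bar x_k)\|^2\le4\Delta+\frac{2\sigma^2L}{n}S_2+\frac{8L^2}{(1-\rho)^2}\Big(\sigma^2+3\varsigma^2+\frac{G_\infty^2d}{C_\alpha^2}\Big)S_3. \tag{3}$$

**Failure with unrestricted steps.** The statement in [1] puts no upper bound on the steps. The proof of its Lemma 9, however, assumes $1-6\alpha_k^2L^2/(1-\rho)^2\ge\frac12$, that is,

$$\alpha_0L\le(1-\rho)/\sqrt{12}. \tag{4}$$

Some such condition has to be read as part of the theorem.

**Theorem 1.** *There is an instance satisfying (1), (2) and (A1)–(A5) for which (3) is false.*

## 4 Convergence of Moniqua

We now state the main result.

**Theorem 2.** *Assume (1), (2) and (A1)–(A5). If $\alpha_0L<1-\rho$, then for every $K\ge1$,*

$$\sum_{k<K}\alpha_k\mathbb E\|\nabla f(\bar x_k)\|^2\le2\Delta+\frac{\sigma^2L}{n}S_2+L^2\left(\frac{\sigma+\varsigma+G_\infty\sqrt d/C_\alpha}{1-\rho-\alpha_0L}\right)^2S_3. \tag{5}$$

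*In particular, (3) holds whenever $\alpha_0L\le(1-\rho)/3$, and hence under (4).*

The last term of (5) mirrors the proof. Its numerator adds the three sources of disagreement: sampling, heterogeneity and rounding. Its denominator is the contraction from averaging, less the expansion from a gradient step.

**Consistent with the original guarantee.** The radii $\theta_k$ and the accuracy $\delta$ are those of [1]. No unbiasedness of the quantizer is used, and the factor $C_\alpha^{-2}$ in (3) is kept.

**Bound on the bits.** Nearest rounding achieves (1) with $\lceil1/(2\delta)\rceil$ levels. So $\lceil\log_2(4C_\alpha^2\Lambda+2)\rceil$ bits per coordinate suffice, whatever the dimension.

## 5 Moniqua with Steps of Any Size

Using (A5) in place of smoothness to bound the disagreement removes the step size condition.

**Theorem 3.** *Assume (1), (2) and (A1)–(A5). Then for every $K\ge1$,*

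$$\sum_{k<K}\alpha_k\mathbb E\|\nabla f(\bar x_k)\|^2\le2\Delta+\frac{\sigma^2L}{n}S_2+\Big[\Big(1+\frac1{C_\alpha}\Big)^2+\frac14\Big]\frac{G_\infty^2dL^2}{(1-\rho)^2}S_3.$$

The bracket is at most $8/C_\alpha^2$ when $C_\alpha\le\frac32$, so in that range (3) holds with no step size condition. The bracket is always at most $\frac{17}4$. Hence the factor $C_\alpha^{-2}$ is the only part of (3) that large steps can invalidate.

We also recover Corollary 1 of [1], whose step size need not satisfy (4).

**Corollary 1.** *With $C_\alpha=1$ and the constant step $\alpha=(\varsigma^{2/3}K^{1/3}+\sigma\sqrt{K/n}+2L)^{-1}$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{4L\Delta}{K}+\frac{(2\Delta+L)\sigma}{\sqrt{nK}}+\frac{2\Delta\varsigma^{2/3}}{K^{2/3}}+\frac{17L^2G_\infty^2dn}{4(1-\rho)^2(\sigma^2K+4nL^2)}.$$

## 6 Conclusions

The convergence theorem for Moniqua follows from an induction for decoding, a triangle inequality for the disagreement, and the usual descent step. This proof improves the constants and shows where a step size condition is needed. The separate theorems of [1] on 1-bit, variance-reduced and asynchronous variants are not treated here.

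---

# Supplementary Material

## A Overview

Section B contains the entire proof of Theorem 2 and relies on no cited result. Section C proves Theorem 3 and Corollary 1. Section D gives the example for Theorem 1.

## B Convergence of Moniqua (Proof of Theorem 2)

### B.1 Notations

Let $X_k$, $\hat X_k$ and $\tilde G_k$ be the $d\times n$ matrices with columns $x_{k,i}$, $\hat x_{k,i}$ and $\tilde g_{k,i}$. Put

$$P=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad Y_k=X_kP,\qquad \Omega_k=(\hat X_k-X_k)(W-I),\qquad \bar g_k=\frac1n\sum_i\nabla f_i(x_{k,i}).$$

The columns of $Y_k$ are $x_{k,i}-\bar x_k$. By (A2), the orthogonal projection $P$ commutes with $W$, and $\|Y_kW\|_F\le\rho\|Y_k\|_F$.

By (1) and (2), the entries of $\hat X_k-X_k$ have size at most $\delta B_k=\theta_k/(4C_\alpha^2\Lambda)=\alpha_kG_\infty/(2C_\alpha)$. The columns of $W-I$ have $\ell_1$-norm at most $2$, and $(W-I)\mathbf 1=0$. So, whether or not decoding succeeds,

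$$\max_{h,i}|(\Omega_k)_{hi}|\le\alpha_kG_\infty/C_\alpha,\qquad \Omega_k\mathbf 1=0. \tag{6}$$

### B.2 Proof of Theorem 2

*Proof.* Let

$$V_k=\Omega_k-\alpha_k\big(\tilde G_k-\nabla f(\bar x_k)\mathbf 1^\top\big).$$

Since $\mathbf 1^\top P=0$, Lemma 2 below gives $Y_{k+1}=Y_kW+V_kP$. Thus Lemma 1 applies to $Y$ and $V$. Column $i$ of the matrix in parentheses is

$$\big[\tilde g_{k,i}-\nabla f_i(x_{k,i})\big]+\big[\nabla f_i(\bar x_k)-\nabla f(\bar x_k)\big]+\big[\nabla f_i(x_{k,i})-\nabla f_i(\bar x_k)\big].$$

Bound $\Omega_k$ by (6), the first two brackets by (A3), and the third by (A1). The triangle inequality for $\|\cdot\|_\alpha$ gives

$$(1-\rho)\|Y\|_\alpha\le\|V\|_\alpha\le\Big(\frac{G_\infty\sqrt d}{C_\alpha}+\sigma+\varsigma\Big)\sqrt{S_3}+\alpha_0L\|Y\|_\alpha.$$

Solve for $\|Y\|_\alpha$ and substitute into Lemma 3 below, whose last sum is non-positive because $\alpha_kL<1$. This is (5).

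If $\alpha_0L\le(1-\rho)/3$, the denominator in (5) is at least $\frac23(1-\rho)$. Then (3) follows from $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $3\cdot\frac94<8$. ∎

### B.3 Lemmas for Moniqua

*Proof of Lemma 1.* Since $Y_0=0$ and $\alpha_{k+1}\le\alpha_k$, we have $\|Y\|_\alpha\le\|(Y_{k+1})_k\|_\alpha$. By Minkowski's inequality, the right side is at most $\rho\|Y\|_\alpha+\|V\|_\alpha$. ∎

The next two lemmas assume (1), (2) and (A1)–(A5), with no upper bound on the steps.

**Lemma 2.** *Almost surely, for every $k$,*

$$X_{k+1}=X_kW+\Omega_k-\alpha_k\tilde G_k. \tag{7}$$

*In particular, each $X_k$ is bounded.*

*Proof.* Suppose (7) holds at all times $t<k$, which is vacuous for $k=0$. By (A4),

$$X_k=\sum_{t<k}(\Omega_t-\alpha_t\tilde G_t)W^{k-1-t}.$$

By (6), (A5) and (2), the entries of $\Omega_t-\alpha_t\tilde G_t$ have size at most $2\alpha_tG_\infty\le\theta_k/\Lambda$. Also $\|W^s(e_i-e_j)\|_1\le2\min\{1,\sqrt n\rho^s\}$, because $W$ is doubly stochastic, $e_i-e_j\perp\mathbf 1$ and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$. Hence, for all $i$ and $j$,

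$$\begin{aligned}
\|x_{k,i}-x_{k,j}\|_\infty
&\le\frac{2\theta_k}{\log(16n)}\sum_{s\ge0}(1-\rho)\min\{1,\sqrt n\rho^s\}\\
&\le\frac{2\theta_k}{\log(16n)}\int_0^1\min\{1/u,\sqrt n\}\,du
=\frac{2+\ln n}{\log(16n)}\,\theta_k<\theta_k.
\end{aligned}$$

The second inequality holds because the integrand is non-increasing, so its integral over $[\rho^{s+1},\rho^s]$ is at least the $s$-th summand. (We take $\rho^0=1$ also when $\rho=0$.)

It follows that $\|\hat x_{k,j}-x_{k,i}\|_\infty<\theta_k+\delta B_k=B_k/2$. Since $B_kq_{k,j}\equiv\hat x_{k,j}$ modulo $B_k$, we get

$$(B_kq_{k,j}-x_{k,i})\bmod B_k=\hat x_{k,j}-x_{k,i},$$

that is, $\hat x_{k,j\to i}=\hat x_{k,j}$. The update is therefore $X_{k+1}=X_k+\hat X_k(W-I)-\alpha_k\tilde G_k$, which is (7) at time $k$. ∎

**Lemma 3.** *For every $K\ge1$,*

$$\sum_{k<K}\alpha_k\mathbb E\|\nabla f(\bar x_k)\|^2\le2\Delta+\frac{\sigma^2L}{n}S_2+L^2\|Y\|_\alpha^2+\sum_{k<K}\alpha_k(\alpha_kL-1)\mathbb E\|\bar g_k\|^2.$$

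*Proof.* By (6) and (7), $\bar x_{k+1}=\bar x_k-\frac{\alpha_k}{n}\sum_i\tilde g_{k,i}$. Write $\mathbb E_k$ for expectation given the past. Then (A1) and (A3) give

$$\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\alpha_k\langle\nabla f(\bar x_k),\bar g_k\rangle+\frac{\alpha_k^2L}{2}\Big(\|\bar g_k\|^2+\frac{\sigma^2}{n}\Big).$$

By Jensen's inequality and (A1), $\|\nabla f(\bar x_k)-\bar g_k\|^2\le\frac{L^2}{n}\|Y_k\|_F^2$. Expanding the square,

$$2\langle\nabla f(\bar x_k),\bar g_k\rangle\ge\|\nabla f(\bar x_k)\|^2+\|\bar g_k\|^2-\frac{L^2}{n}\|Y_k\|_F^2.$$

Substitute this into the first display, multiply by $2$, take expectations and sum over $k<K$. ∎

## C Steps of Any Size (Proof of Theorem 3 and Corollary 1)

*Proof of Theorem 3.* By (7), Lemma 1 also applies with $V_k=\Omega_k-\alpha_k\tilde G_k$. With (6) and (A5), it gives

$$(1-\rho)\|Y\|_\alpha\le(1+1/C_\alpha)\,G_\infty\sqrt{dS_3}.$$

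The vector $\bar g_k$ is a conditional mean of sampled gradients, so $\|\bar g_k\|^2\le G_\infty^2d$. Since $\alpha_kL-1\le\alpha_k^2L^2/4$, the last sum in Lemma 3 is at most $G_\infty^2dL^2S_3/4$. Insert both bounds into Lemma 3 and use $(1-\rho)^2\le1$. ∎

*Proof of Corollary 1.* Set $C_\alpha=1$ in Theorem 3 and divide by $\alpha K$. The right side becomes

$$\frac{2\Delta}{\alpha K}+\frac{\alpha\sigma^2L}{n}+\frac{17\alpha^2G_\infty^2dL^2}{4(1-\rho)^2}.$$

Expand $1/\alpha$ in the first term. For the others, use $\alpha\sigma\le\sqrt{n/K}$ and $\alpha^2\le n/(\sigma^2K+4nL^2)$. ∎

## D Why Unrestricted Steps Fail (Proof of Theorem 1)

*Proof.* Take $n=2$, $d=1$, $W=\frac12\mathbf 1\mathbf 1^\top$ and $f_1(x)=f_2(x)=\frac12(x-1)^2$, with exact gradients and nearest rounding. Then $L=1$, $\rho=\sigma=\varsigma=0$ and $\Delta=\frac12$. Let $\alpha_0=\alpha_1=\alpha_2=2$ and $\alpha_k=\frac14$ for $k\ge3$. Choose $\theta_k$ and $\delta$ by (2), with $G_\infty=1$ and the least admissible constant $C_\alpha=8$.

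When the two models are equal, the workers send the same message, and they decode it correctly because $\delta<\frac12$. The communication term then vanishes. So both workers run plain gradient descent, visiting $0,2,0,2$ and then decreasing to $1$. In particular, (A5) holds.

For $K=4$, the left side of (3) is $6+\frac14$. The right side is $2+\frac18\big(24+\frac1{64}\big)=5+\frac1{512}$, which is smaller. ∎
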